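# Singular Values of Flattenings and the Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

We strengthen the rank theorem for flattenings of the general Markov model to a theorem about their singular values. If a partition of the leaves of a binary tree has parsimony score $\ell$, its flattening is known to have rank $m^\ell$ for positive nonsingular parameters, where $m$ is the number of states. A rank does not tell us whether Singular Value Decomposition (SVD) can distinguish the matrix from one of lower rank. That depends on the sizes of the singular values.

We assume that transition probabilities are at least $\delta$ and that all canonical correlations across an edge are at least $\theta$, and we normalize the flattening by its marginals. For $\theta>1/\sqrt2$, we show that the smallest nonzero singular value is $e^{-\Theta(\ell)}$ for every binary tree and every partition, whatever the number $n$ of leaves. For $\theta\le 1/\sqrt2$, our lower bound decays with $n/\ell$. For two states it is optimal in the worst case, up to a factor $C^\ell$, for all $n$, $\ell$ and $\theta$. For more states, the threshold and the exponent of decay are optimal when $\delta$ is allowed to be small.

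For $\theta>1/\sqrt2$ we also show that the rank stays exponential in $\ell$ under perturbations of constant size, and that the normalized SVD score of a partition determines $\ell-1$ up to a constant factor.

We first describe the model and earlier work, and then state and prove the main theorem. After that we apply it to tree construction. The last section gives the trees on which the bounds are attained.

## 1 The general Markov model

Throughout, $T$ is an unrooted binary tree with $n\ge4$ leaves. Each vertex $v$ carries a random state $X_v\in[m]$, where $m\ge2$, and these states form a Markov process on $T$. We write $\pi_v$ for the distribution of $X_v$, assumed positive, and $P$ for the joint distribution at the leaves. For vertices $u,v$, put
$$M_{uv}(x,y)=\operatorname{Prob}(X_v=y\mid X_u=x).$$
The process may be rooted anywhere. We assume no stationarity, reversibility or common rate matrix. We use $\|\cdot\|$ for the $L^2$ norm of a random variable and the operator norm of a matrix, and $|\cdot|$ for the Euclidean norm of a vector.

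**Definition 1** Let $0<\delta,\theta<1$. The model is *$(\delta,\theta)$-regular* if, for every ordered pair $u,v$ of adjacent vertices, all entries of $M_{uv}$ are at least $\delta$ and
$$\big\|\mathbb E[f(X_v)\mid X_u]\big\|\ge\theta\,\|f(X_v)\|\qquad\text{for all } f\in\mathbb R^m. \tag{1}$$

Any model with a positive root distribution and positive nonsingular transition matrices is regular for some $\delta$ and $\theta$. In a regular model, $\pi_v\ge\delta$ and $m\le1/\delta$. Hence (1) gives $|M_{uv}f|\ge\theta\sqrt\delta\,|f|$.

**Example 2** The Jukes–Cantor model with branch lengths in $[t_0,t_1]$, where $t_0>0$, is regular with $\delta=(1-e^{-4t_0/3})/4$ and $\theta=e^{-4t_1/3}$. Here $\theta>1/\sqrt2$ means $t_1<\frac38\ln2\approx0.26$.

The use of SVD on flattenings began with [Eriksson, 2005], whose main theorem (Theorem 19.5) proposes a formula for the generic rank along an arbitrary partition. That formula needs correction. The generic rank is $m^\ell$ [Casanellas and Fernández-Sánchez, 2011]. The strongest version we know is that of [Snyman et al., 2023], who give a counterexample to the original formula and prove that the rank is $m^\ell$ for all positive nonsingular parameters. They also treat nonbinary trees. Neither result bounds the singular values.

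Simulations in [Eriksson, 2005] and [Allman et al., 2017] suggest that SVD scores grow with the distance of a partition from a split. Row and column normalizations were used in [Fernández-Sánchez and Casanellas, 2016]. The closest quantitative result we know is in [Jaffe et al., 2021]. It bounds the second singular value of a different matrix, made of pairwise similarities, when one side of the partition is a union of two clades.

The value $\theta=1/\sqrt2$ is the threshold of [Kesten and Stigum, 1966]. Its role in estimating a single ancestral state is well known [Evans et al., 2000, Mossel and Peres, 2003], as is its role in sequence-length requirements [Mossel, 2004]. A flattening requires us to control $\ell$ dependent ancestral states at once, for an arbitrary partition.

## 2 Flattenings and rank conditions

Let $\{A,B\}$ be a partition of the leaves into two nonempty sets. The *flattening* $F=\operatorname{Flat}_{A,B}(P)$ has entries $F(x,y)=\operatorname{Prob}(X_A=x,\,X_B=y)$.

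**Definition 3** The *parsimony score* $\ell=\ell(A,B)$ is the least number of edges with differently colored ends, over all colorings of the vertices by $A$ and $B$ that agree with the partition at the leaves.

Thus $1\le\ell\le n/2$, and $\ell=1$ exactly when $\{A,B\}$ is a split of $T$.

In a regular model every entry of $P$ is at most $(1-\delta)^n$, so every singular value of $F$ is at most $(1-\delta)^{n/2}$. A lower bound independent of $n$ therefore needs a normalization. We use the classical one of [Hirschfeld, 1935].

**Definition 4** Let $D_A$ and $D_B$ be the diagonal matrices of row sums and column sums of $F$. The *normalized flattening* is
$$N=N_{A,B}(P)=D_A^{-1/2}FD_B^{-1/2}.$$
Its singular values are written $\sigma_1\ge\sigma_2\ge\cdots$, continued by zeros.

We normalize the joint distribution of any two finite random variables in the same way. By Cauchy–Schwarz, $\sigma_1=1$.

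Put $q=1/(2\theta^2)$. For real $x\ge1$ define
$$R(x)=\frac{q^{\,1+\log_2x}-1}{q-1},$$
with $R(x)=1+\log_2x$ when $q=1$. Then
$$R(1)=1,\qquad R(2x)=1+qR(x)\le(1+q)R(x). \tag{2}$$
The function $\log R$ is increasing and concave. Indeed, $\log u$ and $\log|q^u-1|$ (for $q\neq1$) are increasing and concave for $u>0$, and $u=1+\log_2x$ is increasing and concave in $x$.

Our bounds are expressed through $\rho=1/R\big(n/(2\ell)\big)$. Up to factors depending only on $\theta$,
$$\rho\asymp\begin{cases}1&\text{if }\theta>1/\sqrt2,\\ 1/\log(n/\ell)&\text{if }\theta=1/\sqrt2,\\ (n/\ell)^{-\log_2q}&\text{if }\theta<1/\sqrt2.\end{cases}$$
In the first case, $\rho\ge1-q$.

**Theorem 5** *For each $\delta,\theta$ there is a constant $c\in(0,1]$ with the following property. Let $P$ come from a $(\delta,\theta)$-regular model on a binary tree with $n$ leaves, and let $\{A,B\}$ have parsimony score $\ell$. Then:*

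*(a) $\sigma_{m^\ell+1}=0$ and $\sigma_{m^\ell}\le(1-\delta)^\ell$.*

*(b) $\sigma_{m^j}\ge(\delta^{17}\theta^4\rho)^j$ for $1\le j\le\ell$.*

*(c) If $\{A,B\}$ is not a split, then $\sigma_{m+1}\ge\sigma_{2m-1}\ge c\rho$.*

*(d) $\sum_k\sigma_k^2\ge\exp(c\ell\rho^2)$, and every real matrix $G$ with $\sum_{x,y}|F(x,y)-G(x,y)|\le\frac12$ has rank at least $\frac16\exp(c\ell\rho^2)$.*

Parts (a) and (b) contain the formula $\operatorname{rank}F=m^\ell$ for all positive nonsingular parameters on binary trees. We have not optimized the constants. For $\theta>1/\sqrt2$, the number of leaves drops out.

**Corollary 6** *In Theorem 5, if $\theta>1/\sqrt2$, then*
$$\big(\delta^{17}\theta^4(1-q)\big)^\ell\le\sigma_{m^\ell}\le(1-\delta)^\ell .$$

The next corollary makes precise, for exact normalized flattenings, the observation that scores reflect distance from a split. Let $S=(\sum_{k>m}\sigma_k^2)^{1/2}$, the Frobenius distance from $N$ to the matrices of rank at most $m$.

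**Corollary 7** *In Theorem 5, if $\theta>1/\sqrt2$, there is $c'>0$ depending only on $\delta,\theta$ such that*
$$c'(\ell-1)\le\log(1+S^2)\le2(\ell-1)\log m .$$

*Proof* For $\ell=1$ we have $S=0$. Let $\ell\ge2$. By (a), $1+S^2\le m^\ell\le m^{2(\ell-1)}$. By (d),
$$m(1+S^2)\ge\sum_k\sigma_k^2\ge\exp\big(c(1-q)^2\ell\big).$$
Since $m\le1/\delta$, this gives the lower bound once $\ell$ exceeds a constant depending on $\delta,\theta$. For the remaining values of $\ell$, use $S\ge c(1-q)$ from (c). ∎

## 3 Singular value estimates

This section proves Theorem 5. We find $\ell$ disjoint paths, of bounded average length, that join clades of $A$ to clades of $B$. The clades contribute the factor $\rho$. The dependence between the paths costs only a constant factor for each of their edges. Constants $c_1,c_2,C_1$ are positive and depend only on $\delta$ and $\theta$.

### 3.1 Three basic estimates

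**Lemma 8** *Let $U$ be a $k$-dimensional Euclidean space. Let $\Phi$ and $\Psi$ be linear maps from $U$ to the functions of $Y$ and of $Y'$ respectively, with $\|\Phi h\|\le\kappa|h|$ and $\|\Psi h\|\le\kappa'|h|$. Suppose that the bilinear form $\mathbb E[\Phi h\cdot\Psi h']$ has least singular value at least $s$. Then the normalized joint distribution of $(Y,Y')$ has $k$th singular value at least $s/(\kappa\kappa')$.*

*Proof* Multiplying a function by the square root of the marginal distribution is an isometry from $L^2$ to Euclidean space. In these coordinates, the normalized joint distribution $N'$ is the matrix of the form $\mathbb E[\varphi(Y)\psi(Y')]$. Hence $s\le\sigma_k(\Phi^TN'\Psi)\le\kappa\kappa'\sigma_k(N')$. ∎

A *clade* is a component of $T$ with one edge removed. Its *root* is its endpoint of that edge, and its *size* is the number of leaves of $T$ that it contains. The next lemma adapts the weighted linear estimators of [Evans et al., 2000, Mossel and Peres, 2003] to our setting.

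**Lemma 9** *For a clade with root $v$ and size $s$, there is a linear map $\Phi_v$ from $\mathbb R^m$ to the functions of the states at its leaves such that*
$$\mathbb E[\Phi_vf\mid X_v]=f(X_v),\qquad\|\Phi_vf\|^2\le R(s)\,\|f(X_v)\|^2 .$$

*Proof* For $s=1$, take $\Phi_vf=f(X_v)$. Otherwise $v$ has two children $v_1,v_2$, which are roots of clades of sizes $s_1,s_2$ with $s_1+s_2=s$. Put $R_i=R(s_i)$ and $\varphi_i=\Phi_{v_i}(M_{vv_i}^{-1}f)$. By induction and (1),
$$\mathbb E[\varphi_i\mid X_v]=f(X_v),\qquad \|\varphi_i\|^2\le\theta^{-2}R_i\|f(X_v)\|^2.$$
Since $\varphi_1$ and $\varphi_2$ are independent given $X_v$, the variables $f(X_v)$, $\varphi_1-f(X_v)$ and $\varphi_2-f(X_v)$ are orthogonal. Set $\Phi_vf=(R_2\varphi_1+R_1\varphi_2)/(R_1+R_2)$. For $f\ne0$,
$$\frac{\|\Phi_vf\|^2}{\|f(X_v)\|^2}\le1+\frac{R_1R_2}{\theta^2(R_1+R_2)}\le1+q\sqrt{R_1R_2}\le1+qR(s/2)=R(s).$$
The last inequality is the concavity of $\log R$. ∎

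A *pinning* is an event $\Omega$ that prescribes the states on some set of vertices, possibly empty. Every pinning has positive probability. Conditioning on it preserves the Markov property on $T$.

**Lemma 10** *Let $u,v$ be adjacent vertices that are not pinned by $\Omega$. Then $\operatorname{Prob}(X_v=x\mid\Omega)\ge\delta^4$ for every $x$. The matrix*
$$M^\Omega_{uv}(x,y)=\operatorname{Prob}(X_v=y\mid X_u=x,\Omega)$$
*has least singular value at least $\theta\delta^3$.*

*Proof* For a neighbor $w$ of $v$, let $g_w(y)$ be the probability, given $X_v=y$, that the prescriptions of $\Omega$ hold in the component of $T-v$ containing $w$. Then $g_w=M_{vw}h$ for a nonzero nonnegative vector $h$, so $\min g_w\ge\delta\max g_w$.

The distribution of $X_v$ given $\Omega$ is proportional to $\pi_v\prod_wg_w$. There are at most three neighbors, which gives the first claim.

For the second, let $g=\prod_{w\ne u}g_w$. Then
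$$M^\Omega_{uv}=\operatorname{diag}(M_{uv}g)^{-1}M_{uv}\operatorname{diag}(g).$$
Its least singular value is at least $\theta\sqrt\delta\,\min g/\max g\ge\theta\delta^{5/2}$. ∎

### 3.2 Links

**Definition 11** A *link* consists of a clade with all its leaves in $A$, a disjoint clade with all its leaves in $B$, and the path joining their roots. Its *length* is the number of edges in that path. Links are *disjoint* if they share no vertex.

For the $i$th link of a family, we write $a_i,b_i$ for the two roots, $s_i,s_i'$ for the two sizes, $\gamma_i$ for the path and $L_i$ for its length. The states at the leaves of the two clades are $Y_i$ and $Y_i'$.

**Lemma 12** *There are $\ell$ disjoint links of total length at most $4\ell$.*

*Proof* For $\ell=1$, use the two sides of the edge that gives the split. Assume $\ell\ge2$. By Menger's theorem, $\ell$ is the largest number of edge-disjoint paths from $A$ to $B$ (see [Steel, 1993]). In a binary tree, such paths are vertex-disjoint.

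Call a clade *pure* if its leaves lie all in $A$ or all in $B$. Two clades that meet are either nested or together contain every leaf. For pure clades, the second case would make $\{A,B\}$ a split. So the maximal pure clades are disjoint, and they cover the leaves.

Prune each maximal pure clade to its root, and color that root $A$ or $B$ accordingly. The result is a binary tree $T'$ with colored leaves. Paths from $A$ to $B$ can be truncated to $T'$ or extended from $T'$, so the largest number of disjoint paths between the two colors in $T'$ is still $\ell$. In particular, $T'$ has at least four leaves.

By maximality, the two leaves of each cherry of $T'$ have different colors. Thus $T'$ has at most $\ell$ cherries. Call an interior vertex a *fork* if it has no leaf of $T'$ as a neighbor. In the tree formed by the interior vertices, the forks have degree 3 and the cherries give the vertices of degree 1. Hence there are at most $\ell-2$ forks.

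Choose $\ell$ disjoint paths between the two colors in $T'$, with least total length. Let $v_0,\dots,v_L$ be one of them, and suppose that $v_i$ is adjacent to a leaf $z$ for some $2\le i\le L-2$. Then $z$ lies on none of the paths. Replacing the end that has the color of $z$ by $z$ shortens the path, which is a contradiction. So $v_2,\dots,v_{L-2}$ are forks, and the total length is at most $3\ell+(\ell-2)$. Restoring the clades at the ends of the paths gives the links. ∎

Define the *weight* of the $i$th link by
$$w_i=\frac{\delta^5(\theta\delta^3)^{L_i}}{\sqrt{R(s_i)R(s_i')}} .$$

**Proposition 13** *Take $j$ disjoint links and a pinning $\Omega$ of vertices outside them. Conditional on $\Omega$, the normalized joint distribution of $(Y_1,\dots,Y_j)$ and $(Y_1',\dots,Y_j')$ has $m^j$th singular value at least $w_1\cdots w_j$.*

*Proof* Let $J_j^\Omega$ be the $m^j\times m^j$ joint distribution of $(X_{a_i})_{i\le j}$ and $(X_{b_i})_{i\le j}$ given $\Omega$. We first claim that
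$$\sigma_{m^j}(J_j^\Omega)\ge\prod_{i\le j}\delta^4(\theta\delta^3)^{L_i}. \tag{3}$$
We remove one path at a time, as in Lemma 3 of [Snyman et al., 2023], and use Lemma 10 to keep the loss at each step uniform. The induction is on $j$, for all pinnings at once, starting from $J_0^\Omega=(1)$.

Root $T$ anywhere, and call the vertex of a path nearest the root its *top*. Relabel so that the top $v$ of $\gamma_j$ is farthest from the root. No other path contains a descendant of $v$, since it would avoid $v$ and so have its top below $v$. Consequently, given $\Omega$ and $X_v$, the state $X_{a_j}$, the state $X_{b_j}$, and the tuple of states at the other endpoints are independent. Thus
$$J_j^\Omega=(K_a^T\otimes I)\left(\bigoplus_{x\in[m]}\operatorname{Prob}(X_v=x\mid\Omega)\,J_{j-1}^{\Omega\cap\{X_v=x\}}\right)(K_b\otimes I).$$
Here $K_a$ and $K_b$ are the transition matrices, given $\Omega$, from $v$ to $a_j$ and from $v$ to $b_j$. They are products of matrices $M^\Omega_{uu'}$ along $\gamma_j$, with $L_j$ factors in all. The pinning $\Omega\cap\{X_v=x\}$ avoids the other links. Lemma 10 and induction now give (3).

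Next, using Lemma 9, put $\Phi=\bigotimes_i\Phi_{a_i}$ and $\Psi=\bigotimes_i\Phi_{b_i}$ on $(\mathbb R^m)^{\otimes j}$. Given $\Omega$ and the states at the $2j$ roots, the clades are independent, and each has its usual distribution given its root. Hence
$$\mathbb E[\Phi f\cdot\Psi g\mid\Omega]=f^TJ_j^\Omega g .$$
For each state $x$, the positive semidefinite form $h\mapsto\mathbb E[(\Phi_{a_i}h)^2\mid X_{a_i}=x]$ is at most $\delta^{-1}R(s_i)|h|^2$, because $\pi_{a_i}(x)\ge\delta$. Given the root states, the second moment of $\Phi f$ is the tensor product of these forms evaluated at $f$. Therefore
$$\mathbb E[(\Phi f)^2\mid\Omega]\le|f|^2\prod_i\delta^{-1}R(s_i).$$
The same bound holds for $\Psi$ with $s_i'$ in place of $s_i$. Apply Lemma 8 and (3). ∎

### 3.3 Proof of the main theorem

*Proof of Theorem 5(a)* Root the process, and take a coloring with $\ell$ edges whose ends differ in color. Let $K_1,\dots,K_\ell$ be their transition matrices, transposed if necessary so that rows correspond to the end colored $A$. Summing over the hidden states in each color class gives
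$$F=V_A(K_1\otimes\cdots\otimes K_\ell)V_B$$
with $V_A,V_B$ nonnegative. So the rank is at most $m^\ell$.

Let $K_i'=K_i-\delta\mathbf 1\mathbf 1^T$, and define $F'$ by the same formula with $K_i'$ in place of $K_i$. The matrices $K_i$ and $K_i'$ agree on vectors with sum zero. Thus $\bigotimes K_i-\bigotimes K_i'$ is singular, and $F-F'$ has rank less than $m^\ell$.

The entries of $K_i$ lie in $[\delta,1]$, so $0\le K_i'\le(1-\delta)K_i$ entrywise. Hence $0\le F'\le(1-\delta)^\ell F$ entrywise, and
$$\sigma_{m^\ell}\le\|D_A^{-1/2}F'D_B^{-1/2}\|\le(1-\delta)^\ell\|N\|=(1-\delta)^\ell.\qquad∎$$

For the other three parts, fix the links of Lemma 12.

*Proof of Theorem 5(b)* The $2\ell$ clade sizes sum to at most $n$. Since $\log R$ is increasing and concave, $\prod_iR(s_i)R(s_i')\le\rho^{-2\ell}$. Together with $\sum_i L_i\le4\ell$, this gives
$$w_1\cdots w_\ell\ge(\delta^{17}\theta^4\rho)^\ell .$$
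The $j$ largest weights therefore have product at least $(\delta^{17}\theta^4\rho)^j$. Apply Proposition 13 to these $j$ links with the empty pinning. Their variables $Y_i$ and $Y_i'$ are functions of $X_A$ and $X_B$, so Lemma 8 transfers the bound to $N$. ∎

Call a link *short* if $L_i\le16$ and $s_i+s_i'\le4n/\ell$. Each condition fails for fewer than $\ell/4$ links, so more than $\ell/2$ links are short. By (2), a short link satisfies
$$R(s_i),\,R(s_i')\le(1+q)^3/\rho,\qquad w_i\ge c_1\rho. \tag{4}$$

*Proof of Theorem 5(c)* As $\ell\ge2$, there are two short links, say the first and the second. Let $u_1\in\gamma_1$ and $u_2\in\gamma_2$ be the ends of the shortest path between them. Every neighbor of a vertex in a clade of a link belongs to that link, so $u_i$ is an interior vertex of $\gamma_i$. Given $(X_{u_1},X_{u_2})$, the four clades are independent, and those of link $i$ depend only on $X_{u_i}$.

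Let $U$ be the space of functions $h(x_1,x_2)=f_1(x_1)+f_2(x_2)$, with the $L^2$ norm given by $(X_{u_1},X_{u_2})$. It has dimension $2m-1$. Choose $f_1=h(\cdot,1)$ and $f_2=h(1,\cdot)-h(1,1)$. Each pair of states has probability at least $\delta^2$, so
$$\max_x|f_1(x)|+\max_x|f_2(x)|\le3\|h\|/\delta.$$
Define
$$\Phi h=\sum_{i=1}^2\Phi_{a_i}(M_{u_ia_i}^{-1}f_i),\qquad\Psi h=\sum_{i=1}^2\Phi_{b_i}(M_{u_ib_i}^{-1}f_i).$$
Lemma 9, (4), and at most 16 uses of (1) per term give $\|\Phi h\|,\|\Psi h\|\le C_1\rho^{-1/2}\|h\|$.

Given $(X_{u_1},X_{u_2})$, the variables $\Phi h$ and $\Psi h'$ are independent with means $h$ and $h'$. So $\mathbb E[\Phi h\cdot\Psi h']$ is the inner product of $U$. Lemma 8 gives $\sigma_{2m-1}\ge\rho/C_1^2$. ∎

For (d), we use the affinity $\operatorname{Aff}(\Gamma,\Gamma')=\sum\sqrt{\Gamma\Gamma'}$ of two distributions and their Hellinger distance $H=(2-2\operatorname{Aff})^{1/2}$. Passing to marginals cannot increase $H$.

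**Lemma 14** *For all distributions $\mu$ on $[m]^A$ and $\nu$ on $[m]^B$, we have $\operatorname{Aff}(P,\mu\otimes\nu)\le\exp(-c_2\ell\rho^2)$.*

*Proof* Number the short links $1,\dots,k$, where $k>\ell/2$. Fix $i\le k$ and a pinning $\Omega$ of all the earlier pairs $(Y_t,Y_t')$, $t<i$. Let $\Gamma$ be the distribution of $(Y_i,Y_i')$ given $\Omega$. Let $\Gamma_0$ be the product of its two marginals, and put $Z=\Gamma/\Gamma_0$.

Given $X_{a_i}$ and $\Omega$, the variables $Y_i$ and $Y_i'$ are independent. By Lemma 10, it follows that
$$\operatorname{Prob}(Y_i'=y'\mid Y_i=y,\Omega)\le\max_x\operatorname{Prob}(Y_i'=y'\mid X_{a_i}=x,\Omega)\le\delta^{-4}\operatorname{Prob}(Y_i'=y'\mid\Omega).$$
Thus $Z\le\delta^{-4}$.

The quantity $\sum\Gamma_0(Z-1)^2$ is the sum of the squared singular values of the normalization of $\Gamma$, omitting the first. By Proposition 13 it is at least $w_i^2$. Therefore
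$$H(\Gamma,\Gamma_0)^2=\sum\Gamma_0\frac{(Z-1)^2}{(\sqrt Z+1)^2}\ge\frac{\delta^4w_i^2}{4}.$$

Let $\Pi$ be any product distribution for $(Y_i,Y_i')$. Changing one factor at a time shows that $H(\Gamma_0,\Pi)\le2H(\Gamma,\Pi)$. Hence $H(\Gamma,\Gamma_0)\le3H(\Gamma,\Pi)$, and
$$\operatorname{Aff}(\Gamma,\Pi)\le1-\delta^4w_i^2/72. \tag{5}$$

Now marginalize $P$ and $\mu\otimes\nu$ to the $k$ pairs, and write each as a product of successive conditional distributions. Under $\mu\otimes\nu$, each pair has a product distribution given the earlier pairs. In the affinity, sum over the last pair, then the one before it, and so on, using (5) each time. This gives
$$\operatorname{Aff}(P,\mu\otimes\nu)\le\prod_{i\le k}(1-\delta^4w_i^2/72).$$
The lemma follows from (4) and $k>\ell/2$. ∎

*Proof of Theorem 5(d)* Let $P_0$ be the product of the marginals of $P$ on $A$ and $B$. Write $\mathbb E_0$ for expectation under $P_0$, and let $Z=P/P_0$. Then $\sum_k\sigma_k^2=\mathbb E_0Z^2$. Hölder's inequality gives
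$$1=\mathbb E_0Z\le(\mathbb E_0\sqrt Z)^{2/3}(\mathbb E_0Z^2)^{1/3}.$$
By Lemma 14, $\sum_k\sigma_k^2\ge\exp(2c_2\ell\rho^2)$.

Now let $G$ be as in (d), with rank $r$. Put $g(y)=\sum_x|G(x,y)|$ and $t=\sum_yg(y)$, so that $\frac12\le t\le\frac32$. Auerbach's lemma says that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Take such a basis $e_1,\dots,e_r$ for the column space of $G$, normed by the sum of absolute values. Then
$$|G(x,y)|\le g(y)\sum_i|e_i(x)|=rt\,\mu(x)\nu(y),$$
where $\mu=\frac1r\sum_i|e_i|$ and $\nu=g/t$ are distributions. Entrywise, $F-\min(F,|G|)\le|F-G|$. So Lemma 14 gives
$$\tfrac12\le\sum\min(F,|G|)\le\sum\sqrt{F\,|G|}\le\sqrt{3r/2}\,\exp(-c_2\ell\rho^2).$$
Thus $r\ge\frac16\exp(2c_2\ell\rho^2)$. Taking $c=\min(1,C_1^{-2},2c_2)$ completes the proof of Theorem 5. ∎

## 4 Tree-construction algorithm

Theorem 5(c) gives a margin of error for the cherry-joining algorithm of [Eriksson, 2005], once its score is replaced by a normalized one.

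**Algorithm 15**

*Input:* A positive distribution $P'$ on $[m]^n$.

*Output:* An unrooted binary tree on the $n$ taxa.

*Initialization:* Put each taxon in a group of its own.

*Loop:* While at least four groups remain, merge the two whose union $A$ minimizes $\sigma_{m+1}(N_{A,A^c}(P'))$. Join the last three groups at a vertex.

**Theorem 16** *Let $P$ come from a $(\delta,\theta)$-regular model on $T$, and put $\varepsilon=c/(4R(n))$, with $c$ as in Theorem 5. If $(1-\varepsilon)P\le P'\le(1+\varepsilon)P$ entrywise, then Algorithm 15 returns $T$. For $\theta>1/\sqrt2$, the tolerance $\varepsilon$ is bounded below independently of $n$.*

*Proof* Normalize a flattening of $P'$ by the marginals of $P$. The result differs from $N$ by at most $\varepsilon N$ entrywise, and hence by at most $\varepsilon$ in operator norm. Changing to the marginals of $P'$ multiplies each singular value by a factor between $(1+\varepsilon)^{-1}$ and $(1-\varepsilon)^{-1}$.

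Since $\varepsilon\le\frac14$, a split has score at most $4\varepsilon/3$. Since $c\rho\ge4\varepsilon$, a non-split has score at least $3\varepsilon/(1+\varepsilon)\ge12\varepsilon/5$.

Suppose the current groups are leaf sets of clades, as they are at the start. Pruning those clades leaves a binary tree. The union of two groups is one side of a split exactly when they form a cherry of this tree. A cherry exists, so the algorithm merges one, and the new group is again the leaf set of a clade. ∎

This is a statement about perturbations of the distribution. It does not give a polynomial bound on sequence length, since estimating every entry of $P$ takes exponentially many sites.

## 5 Worst-case performance

We now show that the dependence on $n/\ell$ in the bound for $\sigma_{m^\ell}$ is necessary.

**Theorem 17** *Let $0<\theta<1$.*

*(a) Let $m=2$ and $\delta=(1-\theta)/2$. There is $C$, depending only on $\theta$, such that for all $n\ge4$ and $1\le\ell\le n/2$, some $(\delta,\theta)$-regular model on $n$ leaves has a partition of score $\ell$ with*
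$$\sigma_{2^\ell}\le(C\rho)^\ell\qquad\text{and}\qquad\sigma_2\le C^\ell\rho .$$

*(b) Let $m\ge3$, $\theta<1/\sqrt2$ and $0<\alpha<\log_2q$. There are $\delta>0$ and $C$, depending only on $m,\theta,\alpha$, such that for all such $n$ and $\ell$, some $(\delta,\theta)$-regular model on $n$ leaves has a partition of score $\ell$ with*
$$\sigma_{m^\ell}\le\big(C(n/\ell)^{-\alpha}\big)^\ell .$$

Thus, for $m=2$ and this $\delta$, the worst-case value of $\sigma_{2^\ell}^{1/\ell}$ has order exactly $\rho$ in all three regimes. Taking $\ell=2$ shows that the factor $\rho$ in Theorem 5(c) is also needed.

*Proof* **The tree.** Start with a binary tree whose leaves form $\ell$ cherries $\{a_i,b_i\}$, or with the single edge $a_1b_1$ if $\ell=1$. Let $d=\lfloor\log_2(n/(2\ell))\rfloor$. Make each $a_i$ and each $b_i$ the root of a complete binary tree of depth $d$. Then grow a clade from one of the new leaves to bring the total to $n$.

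Let $A$ consist of the leaves below the $a_i$, and $B$ of those below the $b_i$. There are $\ell$ disjoint paths from $A$ to $B$, and removing the $\ell$ edges above the $a_i$ separates $A$ from $B$. So the score is $\ell$.

Use the uniform root distribution. On every edge, use the same symmetric stochastic matrix $M$, with entries at least $\delta$ and least eigenvalue $\theta$. This model is $(\delta,\theta)$-regular. The extra clade only multiplies the normalized flattening by a conditional expectation, which is a contraction. For upper bounds we may therefore omit it.

**Reduction to one clade.** Let the rows of $W$ be the distributions of the leaf states $Y$ of a complete tree of depth $d$, given its root state $X$. Let $Q$ be the diagonal matrix holding the average of these rows. Put
$$\mathbf W=W^{\otimes\ell},\qquad K=\tfrac1mWQ^{-1}W^T.$$
By Bayes' rule,
$$\frac{f^TKf}{|f|^2}=\frac{\|\mathbb E[f(X)\mid Y]\|^2}{\|f(X)\|^2}.$$
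The largest eigenvalue of $K$ is 1. Call the smallest $z$.

We have $F=\mathbf W^TJ\mathbf W$, where $J$ is the joint distribution of $(X_{a_i})_i$ and $(X_{b_i})_i$. For $\ell=1$, $J=M/m$. Otherwise $J=M^{\otimes\ell}\Delta M^{\otimes\ell}$, where $\Delta$ is the diagonal matrix of the joint distribution at the centers of the cherries. In both cases $J$ is positive definite with nonnegative entries summing to 1. So $0\preceq J\preceq I$ in the semidefinite order.

Every value of $(X_{a_i})_i$ has probability at least $\delta^\ell$, so $D:=D_A=D_B\succeq(\delta m)^\ell Q^{\otimes\ell}$. Now
$$0\preceq N\preceq D^{-1/2}\mathbf W^T\mathbf WD^{-1/2}.$$
The matrix on the right has the same nonzero eigenvalues as $\mathbf WD^{-1}\mathbf W^T\preceq\delta^{-\ell}K^{\otimes\ell}$. Hence
$$\sigma_{m^\ell}\le(z/\delta)^\ell,\qquad\text{and}\qquad\sigma_2\le z/\delta^\ell\ \text{ if } m=2. \tag{6}$$

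**A recursion for signs.** To bound $z$ we use a standard type of recursion for the Ising model (see [Evans et al., 2000, Pemantle and Peres, 2010]), which we derive for completeness. Consider symmetric $\pm1$ states with edge correlation $0<\tau<1$ on a rooted tree with at most two children per vertex. Suppose the vertices at depth $d$ are observed. Let $z_v$ be the second moment of the conditional mean of $X_v$, given the observations in the subtree at $v$.

For an unobserved $v$ with children $v_1,v_2$, let $\xi_i$ be $\tau$ times the corresponding conditional mean at $v_i$. Put $\xi_i=z_{v_i}=0$ for a missing child. The observations in the two subtrees have density $1+\xi_1\xi_2$ with respect to the product of their marginals. The conditional mean of $X_v$ is $(\xi_1+\xi_2)/(1+\xi_1\xi_2)$.

Under the product distribution, with expectation $\mathbb E_0$, the $\xi_i$ are independent and symmetric. Averaging over their signs gives
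$$z_v=\mathbb E_0\frac{\xi_1^2+\xi_2^2-2\xi_1^2\xi_2^2}{1-\xi_1^2\xi_2^2}\le\tau^2(z_{v_1}+z_{v_2})-\tau^4z_{v_1}z_{v_2}. \tag{7}$$
The inequality follows from the identity
$$(a+b-ab)(1-ab)-(a+b-2ab)=ab(1-a)(1-b),$$
with $a=\xi_1^2$ and $b=\xi_2^2$.

**Two states.** Here $\tau=\theta$. Write $z_d$ for the value of $z$ at depth $d$, so that $z_0=1$. By (7), $z_{d+1}\le2\theta^2z_d-\theta^4z_d^2$, and hence
$$1/z_{d+1}\ge q/z_d+\tfrac14.$$
Induction and (2) give $z_d\le4/R(2^d)\le4(1+q)\rho$. With (6), this proves (a).

**More states.** Choose $\eta>0$ with $1-\eta>\theta$ and $(1-\eta)q\ge2^\alpha$. Let $M_0$ act on the states $\{1,2\}$ as the symmetric two-state matrix with second eigenvalue $\theta/(1-\eta)$, and as the identity on the other states. Put
$$M=(1-\eta)M_0+\tfrac\eta m\mathbf 1\mathbf 1^T,\qquad\delta=\eta/m.$$
The distinct eigenvalues of $M$ are $1$, $1-\eta$ and $\theta$. From either state in $\{1,2\}$, the probability of staying in $\{1,2\}$ is $p=1-\eta+2\eta/m$.

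Take $f=(1,-1,0,\dots,0)$. In addition to $Y$, reveal the state at every vertex with 1 and 2 identified. This can only increase the second moment of the conditional mean of $f(X)$. If $X\notin\{1,2\}$, that mean is zero.

Otherwise, consider the connected component of the root among the vertices with states in $\{1,2\}$. Given the states with 1 and 2 identified, this component carries a symmetric sign process with $\tau=\theta/p$, independent of the remaining signs. By (7), the second moment is at most $\tau^{2d}$ times the number of vertices of the component at depth $d$. Given $X\in\{1,2\}$, the expected number of such vertices is $(2p)^d$. Since $\|f(X)\|^2=\operatorname{Prob}(X\in\{1,2\})$, we obtain
$$z\le(2p\tau^2)^d=(pq)^{-d}\le2^{-\alpha d}\le\big(n/(4\ell)\big)^{-\alpha}.$$
With (6), this proves (b). ∎
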